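\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{bm}
\usepackage{amssymb}
\usepackage{amsmath, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\indicate}[1]{\mathbf{1}[#1]}
\newcommand{\bx}{\bm{\beta}_{\mathrm{x}}}
\newcommand{\bz}{\bm{\beta}_{\mathrm{z}}}
\newcommand{\PN}{\widehat{\mathbb{P}}_N}

\title{Mixed-feature Robust Logistic Regression by Variable Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A logistic regression model can be protected against distribution shifts by minimizing its worst-case loss over a \emph{Wasserstein ball}. For numerical and categorical features with unequal shift costs, Sun, Justin, G\'omez, and Vayanos showed that this problem is equivalent to a convex program with exponentially many constraints and, as their main result, to a graph-based program. In this paper, we prove both equivalences at full strength from one observation: a number can be placed between finitely many lower and upper bounds exactly when no lower bound exceeds an upper bound. Applied to the vertex variables, it turns the graph-based program into the exponential one, constraint by constraint. Applied to the price of transport, it leaves two kinds of inequalities, both witnessed by explicit distributions in the ball. The proofs use no dynamic programming, network flows, or convex conjugates, and they invoke no duality theorem.
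\end{abstract}

\section{INTRODUCTION}

Logistic regression is often deployed on data whose distribution differs from that of the training sample. Distributionally robust optimization (DRO) guards against this by training on the least favorable distribution near the sample. When nearness is measured by the Wasserstein distance, the adversary has infinitely many decision variables, and the method is made practical by exact finite reformulations \citep{MEK18}.

Three papers develop the reformulations that concern us. \citet{SMK15} treat logistic regression with numerical features. \citet{SBHW22} add categorical features and obtain a convex program of exponential size, an approach that \citet{BSW23} extend to other losses. \citet{SJGV25} give each feature its own shift cost. Their Theorem~1 derives the exponential-size program in this setting. Their Theorem~2 replaces its constraints by those of one layered graph per data point, which yields the formulation responsible for their reported speed-ups.

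However, the existing proofs pass through several intermediate problems. The graph-based formulation is reached through a dynamic program, a longest path problem, a flow linear program, and the dual of that program, in the spirit of \citet{MRC90}. The exponential-size program is reached through duality for an optimization problem over measures, followed by a calculation with the conjugate of the log-loss. \citet{ZYG22} give a short general proof of the duality step, based on the Legendre transform.

In this paper, we work in the opposite direction: we start from the final program and eliminate its auxiliary variables. This has the following consequences.
\begin{itemize}
\item On the graph side, eliminating the variable of a vertex amounts to bypassing that vertex. Once all inner vertices are gone, one constraint per path remains, and these are the constraints of the exponential-size program. Each step is an equivalence, so both directions are proved together.

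\item On the distributional side, eliminating the price of transport leaves two families of inequalities. One is verified by mixing two perturbed datasets, and the other by moving a small mass far away.
\end{itemize}

The ingredients are classical, and our contribution is to show that they suffice. The elimination step is that of Fourier and Motzkin \citep[Section~12.2]{S86}. It has been used to prove theorems of the alternative \citep{K56} and to reformulate adjustable robust problems \citep{ZHS18}, and its effect on difference constraints is familiar from temporal constraint networks \citep{DMP91}. Mixing a transport plan that underspends the budget with one that overspends it is a device of \citet{GK23}. Sending a vanishing mass to infinity appears in \citet{MEK18} and \citet{SKM19}. No result of these works is assumed below.

\medskip
\noindent\textbf{Notation.} We write $[N]$ for $\{1,\dots,N\}$ and $\indicate{\mathcal{E}}$ for the indicator of a condition $\mathcal{E}$. We let $f(u):=\log(1+e^u)$, and we read $\log(e^t-1)$ as $-\infty$ when $t\le 0$.

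\section{DISTRIBUTIONALLY ROBUST FORMULATION}

\subsection{Model and Ambiguity Set}

We use the model of \citet{SJGV25}. The data are $N$ points $\bm{\xi}^i=(\bm{x}^i,\bm{z}^i,y^i)$ of $\Xi:=\mathbb{R}^n\times\mathcal{C}\times\{-1,+1\}$, with empirical distribution $\PN$. Here $\mathcal{C}=\mathcal{C}_1\times\dots\times\mathcal{C}_m\subseteq\mathbb{R}^c$, and the finite set $\mathcal{C}_\ell$ holds the one-hot codes of categorical feature $\ell$. For coefficients $\bm{\beta}=(\beta_0,\bx,\bz)\in\mathbb{R}^{1+n+c}$, the log-loss is
\[
l_{\bm{\beta}}(\bm{x},\bm{z},y):=f\bigl(-y(\beta_0+\bx^\top\bm{x}+\bz^\top\bm{z})\bigr).
\]
We call the argument of $f$ the \emph{score} of the point $(\bm{x},\bm{z},y)$.

\begin{definition}[Weighted Wasserstein Distance]
\normalfont
Fix weights $\gamma_j>0$ for $j\in[n]$ and $\delta_\ell>0$ for $\ell\in[m]$. Two points with the same label are at distance
\[
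d(\bm{\xi},\bm{\xi}'):=\sum_{j\in[n]}\gamma_j|x_j-x_j'|+\sum_{\ell\in[m]}\delta_\ell\indicate{\bm{z}_\ell\neq\bm{z}_\ell'}.
\]
Labels do not shift, so points with different labels are at distance $+\infty$. The \emph{cost} of a coupling $\Pi$ of two distributions $\mathbb{Q}$ and $\mathbb{P}$ on $\Xi$ is $\mathbb{E}_\Pi[d]$, and $W(\mathbb{Q},\mathbb{P})$ is the infimum of these costs.
\end{definition}

Given a radius $\epsilon\ge0$, the robust logistic regression problem is
\begin{equation}\label{eq:dro}
\underset{\bm{\beta}\in\mathbb{R}^{1+n+c}}{\text{minimize}}\quad
\sup_{\mathbb{Q}\,:\,W(\mathbb{Q},\PN)\le\epsilon}\ \mathbb{E}_{\mathbb{Q}}\bigl[l_{\bm{\beta}}(\bm{x},\bm{z},y)\bigr].
\end{equation}

\subsection{Reformulation with Exponentially Many Constraints}

Let $D^i(\bm{z}):=\sum_{\ell\in[m]}\delta_\ell\indicate{\bm{z}_\ell\neq\bm{z}^i_\ell}$ be the cost of changing the categorical features of data point $i$ to $\bm{z}$.

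\begin{theorem}[Convex Formulation; Theorem~1 of \citealp{SJGV25}]\label{thm:convex}
Problem~\eqref{eq:dro} is equivalent to
\begin{equation}\label{eq:convex}
\begin{aligned}
\min_{\lambda,\bm{r},\bm{\beta}}\quad & \lambda\epsilon+\frac1N\sum_{i\in[N]}r_i\\
\textnormal{s.t.}\quad & l_{\bm{\beta}}(\bm{x}^i,\bm{z},y^i)-\lambda D^i(\bm{z})\le r_i, && \forall i\in[N],\ \bm{z}\in\mathcal{C}\\
& |\gamma_j^{-1}\beta_{\mathrm{x}j}|\le\lambda, && \forall j\in[n]\\
& \lambda\ge0,\ \bm{r}\in\mathbb{R}^N,\ \bm{\beta}\in\mathbb{R}^{1+n+c}.
\end{aligned}
\end{equation}
More precisely, for every fixed $\bm{\beta}$ the minimum over $(\lambda,\bm{r})$ is attained and equals the supremum in~\eqref{eq:dro}. Problem~\eqref{eq:convex} is convex and can be written with linear and exponential cone constraints.
\end{theorem}

Appendix~\ref{app:convex} proves the equivalence, and Appendix~\ref{app:cone} gives the conic form.

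\section{GRAPH-BASED REFORMULATION}

Each data point $i$ has a weighted digraph $\mathcal{G}^i=(\mathcal{V}^i,\mathcal{A}^i)$ with layers $0,\dots,m+1$. For $k\le m$, layer $k$ consists of the pairs $(k,\Delta)$ such that $\Delta=\sum_{\ell\in[k]}\delta_\ell\indicate{\bm{z}_\ell\neq\bm{z}^i_\ell}$ for some $\bm{z}\in\mathcal{C}$. Thus layer $0$ contains only the \emph{source} $(0,0)$. Layer $m+1$ contains only the \emph{sink} $(m+1,0)$. The arcs, which may be parallel, are of two types.
\begin{enumerate}
\item For $k\in[m]$, each vertex $(k-1,\Delta)$ has one outgoing arc for every $\bm{z}_k\in\mathcal{C}_k$. It leads to $(k,\Delta+\delta_k\indicate{\bm{z}_k\neq\bm{z}^i_k})$ and has weight $-y^i\bm{\beta}_{\mathrm{z}k}^\top\bm{z}_k$.
\item Each vertex $(m,\Delta)$ has one arc to the sink, of weight $-\log(e^{r_i+\lambda\Delta}-1)$.
\end{enumerate}
This is the graph of \citet{SJGV25}, with its arcs listed by tail rather than by head. An arc $e$ has tail $s^i(e)$, head $t^i(e)$, and weight $w^i(e)$.

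\begin{theorem}[Graph-based Formulation; Theorem~2 of \citealp{SJGV25}]\label{thm:graph}
Problem~\eqref{eq:convex}, and hence problem~\eqref{eq:dro}, is equivalent to
\begin{equation}\label{eq:graph}
\begin{aligned}
\min_{\lambda,\bm{r},\bm{\beta},\bm{\mu}}\quad & \lambda\epsilon+\frac1N\sum_{i\in[N]}r_i\\
\textnormal{s.t.}\quad & y^i(\bx^\top\bm{x}^i+\beta_0)\ge\mu^i_{(m+1,0)}-\mu^i_{(0,0)}, && \forall i\in[N]\\
& \mu^i_{t^i(e)}-\mu^i_{s^i(e)}\ge w^i(e), && \forall i\in[N],\ e\in\mathcal{A}^i\\
& |\gamma_j^{-1}\beta_{\mathrm{x}j}|\le\lambda, && \forall j\in[n]\\
& \lambda\ge0,\ \bm{r}\in\mathbb{R}^N,\ \bm{\beta}\in\mathbb{R}^{1+n+c},\ \bm{\mu}\in\mathbb{R}^{\sum_{i}|\mathcal{V}^i|}.
\end{aligned}
\end{equation}
More precisely, $(\lambda,\bm{r},\bm{\beta})$ is feasible in~\eqref{eq:convex} if and only if $(\lambda,\bm{r},\bm{\beta},\bm{\mu})$ is feasible in~\eqref{eq:graph} for some $\bm{\mu}$. Problem~\eqref{eq:graph} is also convex and can be written with linear and exponential cone constraints.
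\end{theorem}

We prove the equivalence in Appendix~\ref{app:graph}, independently of Theorem~\ref{thm:convex}. The conic form is again in Appendix~\ref{app:cone}.

\section{COMPARISON WITH EARLIER PROOFS}

\subsection{Graph-based Formulation}

The proof of Theorem~\ref{thm:graph} by \citet{SJGV25} is the only one we know of in the literature. It establishes Bellman equations by induction, identifies their solution with longest paths by a second induction, expresses the longest path as the value of a flow linear program, and applies strong duality. The last two stages could be replaced by the textbook use of path distances as potentials \citep[Section~24.4]{CLRS09}. One would then still construct the value function of the dynamic program, verify its feasibility, and argue the converse separately. Appendix~\ref{app:graph} introduces no value function or auxiliary optimization problem. It repeats one reversible step and reads off the result.

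\subsection{Convex Formulation}

For Theorem~\ref{thm:convex}, \citet{SJGV25} refer to \citet{SBHW22} for the dualization over measures. They then evaluate a supremum over $\bm{x}$ by extending a lemma of \citet{SMK15}, using biconjugation and a minimax exchange. The shortest replacement we know for the first stage is due to \citet{ZYG22}, who show that the worst-case loss is concave in the radius and take its Legendre transform twice. Their result is far more general than ours, but it leaves the supremum over $\bm{x}$ to be evaluated and needs a further argument at $\epsilon=0$. Appendix~\ref{app:convex} uses the finiteness of $\mathcal{C}$ to replace both stages by a finite system of inequalities in one unknown. The radius is never varied, and attainment and the case $\epsilon=0$ need no separate treatment.

\appendix
\bigskip
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

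\section{PROOFS}

Both theorems rest on the Fourier--Motzkin step.

\begin{lem}[Elimination]\label{lem:elim}
Finitely many lower and upper bounds on a real variable can be met simultaneously if and only if every lower bound is at most every upper bound.
\end{lem}

\begin{proof}
Necessity is clear. For sufficiency, take the largest lower bound, or any sufficiently small number if there is none.
\end{proof}

We also record that, for all real $u$ and $t$,
\begin{equation}\label{eq:softplus}
f(u)\le t\iff u\le\log(e^t-1)\iff e^{-t}+e^{u-t}\le1,
\end{equation}
since each of the three conditions says that $1+e^u\le e^t$.

\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
Fix $\bm{\beta}$, and let $V\ge0$ be the supremum in~\eqref{eq:dro}. Put $L:=\max_{j\in[n]}|\beta_{\mathrm{x}j}|/\gamma_j$, with $L:=0$ if $n=0$. The constraints of~\eqref{eq:convex} that do not involve $\bm{r}$ say that $\lambda\ge L$.

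\medskip
\noindent\textbf{Every feasible $(\lambda,\bm{r})$ has objective value at least $V$.}
Since $f$ is $1$-Lipschitz and $\lambda\ge L$, every point $\bm{\xi}=(\bm{x},\bm{z},y^i)$ satisfies
\[
l_{\bm{\beta}}(\bm{\xi})\le l_{\bm{\beta}}(\bm{x}^i,\bm{z},y^i)+\lambda\sum_{j\in[n]}\gamma_j|x_j-x^i_j|\le r_i+\lambda\, d(\bm{\xi},\bm{\xi}^i).
\]
Let $W(\mathbb{Q},\PN)\le\epsilon$. A coupling $\Pi$ of $\mathbb{Q}$ and $\PN$ with finite cost preserves labels almost surely. Taking expectations conditionally on $\bm{\xi}^i$ and averaging over $i$ therefore gives $\mathbb{E}_{\mathbb{Q}}[l_{\bm{\beta}}]\le\frac1N\sum_i r_i+\lambda\mathbb{E}_\Pi[d]$. The infimum over $\Pi$ proves the claim. In particular $V$ is finite, because $\lambda=L$ is feasible when the $r_i$ are large.

\medskip
\noindent\textbf{Some feasible $(\lambda,\bm{r})$ has objective value at most $V$.}
To each choice $Z=(\tilde{\bm{z}}^1,\dots,\tilde{\bm{z}}^N)\in\mathcal{C}^N$ of new categorical features, attach its average loss and its unspent budget,
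\[
A(Z):=\frac1N\sum_{i\in[N]}l_{\bm{\beta}}(\bm{x}^i,\tilde{\bm{z}}^i,y^i),
\qquad
S(Z):=\epsilon-\frac1N\sum_{i\in[N]}D^i(\tilde{\bm{z}}^i).
\]
When each $r_i$ takes its smallest feasible value, the objective equals $\max_Z\{A(Z)+\lambda S(Z)\}$. We thus need a number $\lambda\ge L$ such that $A(Z)+\lambda S(Z)\le V$ for all $Z$. The inequality for $Z$ bounds $\lambda$ by $(V-A(Z))/S(Z)$, from above if $S(Z)>0$ and from below if $S(Z)<0$. If $S(Z)=0$, it reads $A(Z)\le V$. By Lemma~\ref{lem:elim}, such a $\lambda$ exists if and only if
\begin{align}
\theta A(Z)+(1-\theta)A(Z')&\le V &&\text{whenever } S(Z)>0>S(Z'),\label{eq:mix}\\
A(Z)+L\,S(Z)&\le V &&\text{whenever } S(Z)\ge0,\label{eq:far}
\end{align}
where $\theta\in(0,1)$ is determined by $\theta S(Z)+(1-\theta)S(Z')=0$.

For~\eqref{eq:mix}, move a fraction $\theta$ of the mass of each data point according to $Z$, and the rest according to $Z'$. This costs exactly $\epsilon$, and the resulting expected loss is the left-hand side of~\eqref{eq:mix}.

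For~\eqref{eq:far}, choose $\bm{h}\in\mathbb{R}^n$ with $\sum_j\gamma_j|h_j|\le1$ and $\bx^\top\bm{h}=L$. (Take a single nonzero entry $\pm1/\gamma_j$ at an index attaining $L$, or $\bm{h}=\bm{0}$ if $L=0$.) Given $\eta\in(0,1)$, move the fractions $1-\eta$ and $\eta$ of the mass of data point $i$ to
\[
(\bm{x}^i,\tilde{\bm{z}}^i,y^i)
\qquad\text{and}\qquad
\bigl(\bm{x}^i-y^iS(Z)\bm{h}/\eta,\ \tilde{\bm{z}}^i,\ y^i\bigr),
\]
respectively. The total cost is at most $(\epsilon-S(Z))+S(Z)=\epsilon$. If the first point has score $u_i$, then the second has score $u_i+L\,S(Z)/\eta$. Since $f(u)\ge u$, we obtain
\[
V\ge(1-\eta)A(Z)+\frac{\eta}{N}\sum_{i\in[N]}u_i+L\,S(Z).
\]
Letting $\eta\to0$ gives~\eqref{eq:far}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:graph}}\label{app:graph}

\begin{proof}
The two problems differ only in the constraints indexed by $i$, and different data points share no $\mu$ variables. So fix $(\lambda,\bm{r},\bm{\beta})$ with $\lambda\ge0$, fix $i$, and write $\mu$ for $\mu^i$. If $r_i\le0$, both sets of constraints fail: in~\eqref{eq:convex} at $\bm{z}=\bm{z}^i$, and in~\eqref{eq:graph} at the arc leaving $(m,0)$. Assume therefore that $r_i>0$, so that all arc weights are finite.

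Let $v$ be a vertex other than the source and the sink. The only constraints containing $\mu_v$ are
\[
\mu_p+w\le\mu_v\quad\text{for each arc } p\xrightarrow{\,w\,}v,
\qquad
\mu_v\le\mu_q-w'\quad\text{for each arc } v\xrightarrow{\,w'\,}q.
\]
By Lemma~\ref{lem:elim}, a suitable $\mu_v$ exists if and only if $\mu_q-\mu_p\ge w+w'$ for every such pair of arcs. Eliminating $\mu_v$ thus amounts to deleting $v$ and adding, for each pair, an arc $p\to q$ of weight $w+w'$; parallel arcs are kept. Every arc still leads to a higher layer, and the source--sink paths of the old and new graphs correspond one-to-one, with equal weights.

Repeat this until only the source and the sink remain. They are then joined by one arc for each source--sink path of $\mathcal{G}^i$. Such a path is a choice of $\bm{z}_1\in\mathcal{C}_1,\dots,\bm{z}_m\in\mathcal{C}_m$, followed by the arc leaving $(m,D^i(\bm{z}))$. The remaining constraints are therefore
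\[
y^i(\bx^\top\bm{x}^i+\beta_0)\ \ge\ \mu_{(m+1,0)}-\mu_{(0,0)}\ \ge\ -y^i\bz^\top\bm{z}-\log\bigl(e^{r_i+\lambda D^i(\bm{z})}-1\bigr),
\qquad\forall\bm{z}\in\mathcal{C}.
\]
The middle term can be chosen if and only if the left term is at least the right term for every $\bm{z}$. By~\eqref{eq:softplus}, this says that $l_{\bm{\beta}}(\bm{x}^i,\bm{z},y^i)\le r_i+\lambda D^i(\bm{z})$ for every $\bm{z}\in\mathcal{C}$. These are the constraints of~\eqref{eq:convex} for data point $i$.
\end{proof}

\subsection{Exponential Cone Form of Both Problems}\label{app:cone}

Apart from the bounds on $|\beta_{\mathrm{x}j}|$, which are pairs of linear inequalities, every nonlinear constraint has the form $f(u)\le t$ with $u$ and $t$ affine in the decision variables. In~\eqref{eq:convex} this is immediate. In~\eqref{eq:graph}, by~\eqref{eq:softplus}, the constraint of the arc leaving $(m,\Delta)$ is $f(\mu^i_{(m,\Delta)}-\mu^i_{(m+1,0)})\le r_i+\lambda\Delta$. Let
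\[
\mathcal{K}_{\exp}:=\operatorname{cl}\bigl\{(a_1,a_2,a_3):a_1\ge a_2e^{a_3/a_2},\ a_2>0\bigr\}.
\]
By the last condition in~\eqref{eq:softplus}, the constraint $f(u)\le t$ is convex, and it holds if and only if there are $a,b\in\mathbb{R}$ with
\[
a+b\le1,\qquad(a,1,-t)\in\mathcal{K}_{\exp},\qquad(b,1,u-t)\in\mathcal{K}_{\exp}.
\]
This proves the final assertions of Theorems~\ref{thm:convex} and~\ref{thm:graph}. \qed

\end{document}
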